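# One State per Unknown Frequency: The Minimal Order of Gradient-feedback Algorithms for Time-varying Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— To track a moving minimizer exactly, a gradient-feedback algorithm must reproduce its motion internally. We study how many states this takes when the frequencies of the motion are unknown. We consider discrete-time algorithms with continuous update maps and bounded state trajectories, applied to smooth strongly convex losses whose parameter is quasi-periodic with $m$ frequencies. Near any problem that satisfies an excitation condition, the minimal order is exactly $m+1$. Every algorithm of lower order fails for a residual set of nearby frequency vectors, even if the loss and the initial phase are known. With $m+2$ states, a single algorithm tracks every problem in the class, from every initial state and without an excitation condition. Thus no finite order serves all $m$. For a family of nonlinear exosystems of dimension $p$, the order $p$ of the observer-based design can be replaced by $p/2+2$, but not by $p/2$. The constructions are existence results and carry no guarantee on rate or noise sensitivity.**

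## I. Introduction

In time-varying optimization, an algorithm must follow the minimizer of a changing loss from one gradient evaluation per step. Bianchin and Van Scoy [1], [2] showed that this task obeys a version of the internal model principle of control [3]: a smooth, exponentially stabilizing algorithm tracks exactly only if it reproduces the exosystem that drives the loss. Their design uses a known loss and a known exosystem. Its state estimates the exosystem state, so its order is the exosystem dimension $p$.

Existing bounds on the order rely on linearity or smoothness. Linear internal models suffice for quadratic losses [4], whereas for general strongly convex losses a linear algorithm needs a pole at every harmonic of the exosystem [5]. In continuous time, Natarajan and Weiss [6] find the minimal order of $C^2$ exponentially stabilizing regulators under detectability conditions. Bin, Astolfi, and Marconi [7] give a problem for which no smooth finite-dimensional regulator is robust. Regulators that are only continuous exist more generally, with order about twice the dimension of a known signal generator [8].

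When $m$ frequencies are unknown, a classical estimator for pure sinusoids has order $3m$ [9], and the regulator of [10] has an order that grows with the number of harmonics. The recent scheme [11] needs no bound on that number, but it selects spectral peaks from blocks of data and is not a continuous recursion of fixed order. We know of no lower bound growing with $m$ that covers all continuous algorithms. A dimension count cannot supply one, because continuous maps can raise dimension.

This leaves two questions:

1) How many states does an algorithm need to make up for unknown frequencies?
2) How many more does it need if the loss is also unknown?

For continuous algorithms with bounded state, and smooth strongly convex losses with $m$ frequencies, our answers are as follows:

1) Near a problem that satisfies an excitation condition, $m+1$ states are necessary, even if the frequencies are the only unknowns (Theorem 1).
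2) Near the same problem, $m+1$ states are sufficient, even under unstructured perturbations of the loss (Theorem 4).
3) One algorithm of order $m+2$, depending only on $m$ and the number of decision variables, tracks all problems in the class (Theorem 7).

The lower bound is an internal model principle with no differentiability or exponential stability hypothesis. It measures missing information: if the frequencies are known, two suitably initialized states suffice for every $m$ (Proposition 5).

Several ingredients have precedents. Antipodal arguments give lower bounds for continuous encoders in approximation theory [12]. Searching along a dense curve goes back to Mårtensson [13], and Lemma 3 is a variant of the nonuniform small-gain search of Tyukin et al. [14]. Lemma 2 is a persistency-of-excitation argument for a phase-locked loop. The scratch register in Lemma 6 resembles the one used for narrow neural networks [15].

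Section II states the problem. We treat its local version in §III and its global version in §IV. Section V applies the results in the setting of [1], and §VI concludes.

## II. Problem setting

We consider

$$\min_{x\in\mathbb R^n} f(x,\theta_k),\qquad \theta_{k+1}=s(\theta_k)\in\mathbb R^p. \tag{1}$$

Throughout, $m\ge1$ and $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$. The symbol $|\cdot|$ denotes the Euclidean norm or, on $\mathbb T^m$, the distance to $0$. We write $\|b\|_{\rm Lip}$ for the larger of $\|b\|_\infty$ and the Lipschitz constant of $b$.

### A. Standing assumptions

**Assumption 1** (Quasi-periodic variability)**.** We have $\theta_k=\vartheta(\varphi_k)$ and $\varphi_k=\varphi_0+k\omega$, for some $\vartheta:\mathbb T^m\to\mathbb R^p$ and $\omega,\varphi_0\in\mathbb T^m$. □

**Assumption 2** (Curvature)**.** The map $g(x,\varphi):=\nabla_xf(x,\vartheta(\varphi))$ is $C^1$, and $\mu I\preceq\partial_xg\preceq LI$ for some $0<\mu\le L$. □

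Assumption 1 covers every diagonalizable linear exosystem with eigenvalues among $1,e^{\pm \mathrm i\omega_1},\dots,e^{\pm \mathrm i\omega_m}$, as well as nonlinear ones such as that of §V. We call $(g,\omega,\varphi_0)$ a *problem with $m$ frequencies*.

The equation $g(h(\varphi),\varphi)=0$ defines a $C^1$ *minimizer map* $h$, and the minimizer at time $k$ is $x_k^\star=h(\varphi_k)$. Averaging the Hessian along a segment gives, for any $x_k$,

$$g(x_k,\varphi_k)=H_k(x_k-x_k^\star),\qquad \mu I\preceq H_k=H_k^{\mathsf T}\preceq LI. \tag{2}$$

The local results require that every phase affect the minimizer. We state this on subgroups for later use.

**Definition 1** (Excitation)**.** Let $\mathcal G\subseteq\mathbb T^m$ be a closed subgroup with tangent space $V\subseteq\mathbb R^m$. A pair $(\omega,h)\in\mathcal G\times C^1(\mathcal G,\mathbb R^n)$ is *exciting on* $\mathcal G$ if there is an integer $W\ge1$ such that, for all $\varphi\in\mathcal G$ and $v\in V\setminus\{0\}$,

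$$Dh(\varphi+j\omega)v\ne0\quad\text{for some }0\le j<W.$$

A problem is *exciting* if $(\omega,h)$ is exciting on $\mathbb T^m$. □

**Example 1.** (a) Let $h(\varphi)=\sum_ja_j\cos\varphi^{(j)}$ with all $a_j\neq0$, and let the $\omega_j\in(0,\pi)$ be distinct. The pair is exciting with $W=2m$, since the Vandermonde matrix of the nodes $e^{\pm\mathrm i\omega_j}$ is invertible.

(b) Suppose the multiples of $\omega$ are dense in $\mathcal G$, and $h$ is not invariant under any line of translations. For each $v\ne0$, every forward orbit meets the nonempty open set $\{Dh(\cdot)v\neq0\}$. By compactness, the pair is exciting on $\mathcal G$. □

### B. Algorithm structure

An *algorithm of order $n_c$* has the form used in [1]:

$$z_{k+1}=F_c(z_k,y_k),\qquad x_k=G_c(z_k),\qquad y_k=g(x_k,\varphi_k). \tag{3}$$

Here $\mathcal Z\subseteq\mathbb R^{n_c}$ is open, and the maps $F_c:\mathcal Z\times\mathbb R^n\to\mathcal Z$ and $G_c:\mathcal Z\to\mathbb R^n$ are continuous.

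**Definition 2** (Tracking)**.** The algorithm *tracks* a problem from $z_0$ if $y_k\to0$ and $(z_k)$ remains in a compact subset of $\mathcal Z$. □

The compact set may depend on the problem, and no uniformity of convergence is required. Boundedness is not part of [1, Def. 1], but near the equilibrium it follows from the stability hypotheses of [1, Thm. 2].

**Problem 1** (Local order)**.** Find the least order of an algorithm that tracks all problems near a given exciting one. □

**Problem 2** (Global order)**.** Find the least order of an algorithm that tracks all problems with $m$ frequencies. □

## III. The local problem

### A. A fundamental limitation

A set is *meager* if it is a countable union of nowhere dense sets. Its complement in a ball is called residual, and is dense by Baire's theorem. We also use Borsuk's theorem [16, Thm. 4.1]: an odd continuous map from a closed ball centered at $0\in\mathbb R^m$ to $\mathbb R^m$, with no zero on the boundary, has odd Brouwer degree at $0$.

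**Theorem 1** (Lower bound)**.** For $\omega$ near $\omega^\circ$, let $g_\omega$ satisfy Assumption 2 with a common $\mu$, and let $g_\omega(x,\varphi)$ be jointly continuous in $(\omega,x,\varphi)$. Suppose $(g_{\omega^\circ},\omega^\circ,\varphi_0)$ is exciting. Then there is an open ball $U$ about $\omega^\circ$ such that, for every algorithm of order $n_c\le m$ and every $z_0$, the set

$$\mathcal T=\{\omega\in U:\ (g_\omega,\omega,\varphi_0)\text{ is tracked from }z_0\}$$

is meager. In particular, this holds when $g_\omega$ does not depend on $\omega$. □

*Proof.* *Step 1: separated phases have separated futures.* Let $h_\omega$ be the minimizer map of $g_\omega$. It is jointly continuous, because $|h_\omega(\varphi)-x|\le|g_\omega(x,\varphi)|/\mu$ for all $x$. Set

$$O_\omega(\varphi)=\big(h_\omega(\varphi+j\omega)\big)_{0\le j<W}.$$

The derivative of $O_{\omega^\circ}$ is uniformly continuous and everywhere injective. Hence there are $r,c>0$ with $|O_{\omega^\circ}(\varphi+v)-O_{\omega^\circ}(\varphi)|\ge6c$ for all $\varphi$ and all $v\in\mathbb R^m$ with $r\le|v|\le2r$. Choose $U$ so that $\|O_\omega-O_{\omega^\circ}\|_\infty\le c$ on $U$. Then

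$$|O_\omega(\varphi+v)-O_{\omega'}(\varphi)|\ge4c\qquad(\omega,\omega'\in U,\ r\le|v|\le2r). \tag{4}$$

*Step 2: uniformity on a ball.* Suppose $\mathcal T$ is not meager. Exhaust $\mathcal Z$ by compact sets, each in the interior of the next. For one of them, say $K$, the set $\mathcal T_K$ of those $\omega\in\mathcal T$ whose state trajectory lies in $K$ is not meager.

Let $Y(z)$ collect the first $W$ outputs of the algorithm started at $z$ and fed with $y\equiv0$. The first $W$ outputs depend continuously on the initial state and the inputs, and $|x_k-x_k^\star|\le|y_k|/\mu$. So there is $\varepsilon>0$ such that

$$z_k\in K,\quad \max_{0\le j<W}|y_{k+j}|\le\varepsilon\quad\Longrightarrow\quad|Y(z_k)-O_\omega(\varphi_k)|\le c. \tag{5}$$

There is also $\delta>0$ such that $|Y(z)-Y(z')|\le c$ whenever $z,z'\in K$ and $|z-z'|\le\delta$.

For each $k$, both $z_k$ and $y_k$ are continuous functions of $\omega$. The sets

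$$U_l=\{\omega\in U:\ z_k(\omega)\in K\text{ and }|y_k(\omega)|\le\varepsilon\text{ for all }k\ge l\},\qquad l\ge1,$$

are therefore closed in $U$. They cover $\mathcal T_K$, so some $U_l$ contains a closed ball, with center $\bar\omega$ and radius $a>0$.

*Step 3: rescaling.* Fix $k\ge l$, regard $K$ as a subset of $\mathbb R^m$, and define

$$Z(u)=z_k(\bar\omega+u/k)\in K,\qquad |u|\le ka.$$

The corresponding phase at time $k$ is $\varphi_0+k\bar\omega+u$. If $r\le|u-u'|\le2r$, then (4) and (5) give $|Y(Z(u))-Y(Z(u'))|\ge2c$. Consequently,

$$|Z(u)-Z(u')|>\delta\qquad\text{whenever } r\le|u-u'|\le2r. \tag{6}$$

*Step 4: the image of $Z$ is too large.* Let $|u|\le ka-r$. On the ball $|v|\le r$, consider the homotopy

$$v\mapsto Z(u+v)-Z(u-tv),\qquad t\in[0,1].$$

By (6), its boundary values have norm greater than $\delta$. The map at $t=1$ is odd, so the map at $t=0$ has nonzero degree at $0$, and hence at every point of norm at most $\delta$. Fix a unit vector $\mathbf e$. We obtain $u'$ with $|u'-u|\le r$ and $Z(u')=Z(u)+\delta\mathbf e$.

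Starting at $u=0$, this step can be taken $\lfloor ka/r\rfloor$ times. Thus $\operatorname{diam}K\ge\delta\lfloor ka/r\rfloor$ for every $k\ge l$, a contradiction. □

In words, any uncertainty about the frequencies eventually spreads the phases over an arbitrarily large $m$-dimensional region. The state must distinguish nearby phases throughout that region, which is impossible in a bounded part of $\mathbb R^m$.

**Remark 1** (No universal finite order)**.** By Example 1(a), no algorithm (3) tracks, from a fixed initial state, all scalar problems $f=\frac12(x-C\theta)^2$ driven by sums of sinusoids. Some prior restriction on the variability is therefore necessary. □

### B. Design of an algorithm of minimal order

We spend $m$ dimensions on the phases and one on a search for everything else.

Let $(\omega^\circ,h^\circ)$ be exciting on $\mathcal G$, and fix $\mu$ and $L$. Write $J(\psi)=Dh^\circ(\psi):V\to\mathbb R^n$, and choose $\gamma>0$ with $\gamma L\|J(\psi)\|^2\le1$ on $\mathcal G$. Define

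$$\mathcal H_\eta=\{(a,b):\ a\in V,\ b:\mathcal G\to\mathbb R^n,\ |a|\le\eta,\ \|b\|_{\rm Lip}\le\eta\}.$$

This set is convex. By the Arzelà–Ascoli theorem, it is compact for the norm $\|(a,b)\|=|a|+\|b\|_\infty$.

Suppose that, for some $(a,b)\in\mathcal H_\eta$, the minimizer satisfies

$$x_k^\star=(h^\circ+b)(\psi_k),\qquad\psi_{k+1}=\psi_k+\omega^\circ+a,\qquad\psi_k\in\mathcal G.$$

Given arbitrary guesses $(a_k,b_k)\in\mathcal H_\eta$, consider the *phase loop* on $\mathcal G$:

$$x_k=(h^\circ+b_k)(\hat\psi_k),\qquad\hat\psi_{k+1}=\hat\psi_k+\omega^\circ+a_k-\gamma J(\hat\psi_k)^{\mathsf T}y_k. \tag{7}$$

Denote the error of the guess by $d_k=\|(a_k,b_k)-(a,b)\|\le4\eta$.

**Lemma 2** (Phase locking)**.** There are $r_0,\eta_0,C>0$ and $\lambda\in(0,1)$, depending only on $\mathcal G,\omega^\circ,h^\circ,\mu,L,\gamma$, with the following property. If $\eta\le\eta_0$ and $|\hat\psi_{k_0}-\psi_{k_0}|\le r_0$, then for $k\ge k_1\ge k_0$, as long as (7) is applied,

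$$|y_k|\le C\max\Big\{\lambda^{k-k_1},\ \max_{k_1\le j\le k}\lambda^{k-j}d_j\Big\}. \tag{8}$$

□

*Proof.* For $\psi\in\mathcal G$ and matrices $H_0,\dots,H_{W-1}$ as in (2), let

$$B_j=I-\gamma J(\psi+j\omega^\circ)^{\mathsf T}H_jJ(\psi+j\omega^\circ).$$

Each $B_j$ is symmetric on $V$ with spectrum in $[0,1]$. It preserves the norm of $v$ only if $J(\psi+j\omega^\circ)v=0$, in which case it fixes $v$. Excitation and compactness give $\|B_{W-1}\cdots B_0\|\le\lambda_0<1$, uniformly in $\psi$ and the $H_j$.

Identify the small element $e_k=\hat\psi_k-\psi_k$ of $\mathcal G$ with a vector in $V$. Given $\sigma>0$, for $|e_k|$ and $\eta$ small enough we have

$$|x_k-x_k^\star-J(\psi_k)e_k|\le\sigma|e_k|+d_k.$$

By (2), both $|y_k|$ and $|e_{k+1}|$ are $O(|e_k|+d_k)$. Over $W$ steps, $\psi_{k+j}$ and $\hat\psi_{k+j}$ therefore stay within $O(|e_k|+\eta)$ of $\psi_k+j\omega^\circ$. Since $J$ is uniformly continuous, for $|e_k|$ and $\eta$ small enough,

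$$e_{k+j+1}=B_je_{k+j}+O(\sigma|e_{k+j}|+d_{k+j}),\qquad0\le j<W,$$

where $B_j$ is formed with $\psi_k$ and $H_{k+j}$.

Set $\lambda_1=(1+\lambda_0)/2$ and take $\sigma$ small. We obtain $r_0,\eta_0,C_1>0$ such that $|e_k|\le r_0$ and $\eta\le\eta_0$ imply

$$|e_{k+W}|\le\lambda_1|e_k|+C_1\max_{k\le j<k+W}d_j,$$

$$|y_{k+i}|\le C_1\Big(|e_k|+\max_{k\le j\le k+i}d_j\Big),\qquad 0\le i<W.$$

Decrease $\eta_0$ so that $4C_1\eta_0\le(1-\lambda_1)r_0$. Then $|e_k|\le r_0$ at the times $k_0,k_0+W,k_0+2W,\dots$, and $y_k$ is uniformly bounded. Iterating from the first of these times that is at least $k_1$ gives (8) with $\lambda=\lambda_1^{1/W}$. □

Next, we move the guess along a space-filling curve, slowly enough that it cannot pass the true value.

**Lemma 3** (Search without overshoot)**.** Let $\mathcal H\ni0$ be a compact convex subset of a normed space, and let $C>0$ and $\lambda\in(0,1)$. There are a continuous map $P:[0,3]\to\mathcal H$ with $P(0)=0$, and a continuous nondecreasing $\rho:[0,\infty)\to[0,1]$ vanishing only at $0$, with the following property.

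Let $P^\star\in\mathcal H$ and $u_{k_1}\in[0,1]$. Suppose that, whenever $u_{k_1},\dots,u_k<3$, the bound (8) holds with $d_j=\|P(u_j)-P^\star\|$, and

$$u_{k+1}=u_k+\rho(|y_k|).$$

Then $u_k<3$ for all $k\ge k_1$, and $y_k\to0$. □

*Proof.* Every nonempty compact metric space is a continuous image of the Cantor set [17, Thm. 4.18]. Map the middle-thirds Cantor set of $[2,3]$ onto $\mathcal H$, set $P(0)=0$, and extend affinely over the remaining intervals.

Let $w(t)$ be the larger of $\min\{t,1\}$ and the modulus of continuity of $P$ at $t$. Set

$$\bar w(t)=C\sup_{i\ge0}\lambda^iw(2^it).$$

Since $w$ is bounded and $w(0^+)=0$, we have $\bar w(0^+)=0$. Hence

$$\tilde\rho(v)=\min\big\{1,\tfrac12\inf\{t>0:\bar w(t)\ge v\}\big\}$$

is nondecreasing and positive for $v>0$. Take $\rho(v)=\int_0^{\min\{v,1\}}\tilde\rho$. Then $\rho\le\tilde\rho$, so $\rho(\bar w(t))\le t/2$.

Choose $u^\star\in[2,3]$ with $P(u^\star)=P^\star$, and let $D_k=u^\star-u_k$. Note that $D_{k_1}\ge1$. Suppose $D_{j+1}\ge D_j/2$ for $k_1\le j<k$. Then $0<D_j\le2^{k-j}D_k$ for $k_1\le j\le k$, and so

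$$d_j\le w(2^{k-j}D_k),\qquad1\le w(2^{k-k_1}D_k).$$

By (8), $|y_k|\le\bar w(D_k)$, which gives $D_{k+1}\ge D_k/2$. By induction, $u_k<u^\star$ for all $k$. Hence $\sum_k\rho(|y_k|)<\infty$, and $y_k\to0$. □

To place the state in Euclidean space, define continuous injections $\iota_j:\mathbb T^j\times[-1,1]\to\mathbb R^{j+1}$ by $\iota_0(t)=t$ and

$$\iota_j(\zeta,t)=\Big(\iota_{j-1}\big(\zeta_1,\dots,\zeta_{j-1},\tfrac{2+t}3\cos\zeta_j\big),\ \tfrac{2+t}3\sin\zeta_j\Big). \tag{9}$$

> **Algorithm 1: Design of order $m+1$**
>
> **Data:** $(\omega^\circ,h^\circ)$ exciting on $\mathbb T^m$, and $\mu,L$
>
> 1. Take $r_0,\eta_0,C,\lambda$ from Lemma 2, and $P,\rho$ from Lemma 3 with $\mathcal H=\mathcal H_{\eta_0}$.
> 2. For $(\hat\psi,u)\in\mathbb T^m\times[0,3]$, apply (7) with the guess $P(u)$, and set $u^+=\min\{3,u+\rho(|y|)\}$.
> 3. Encode the state as $z=\iota_m(\hat\psi,2u/3-1)$.
> 4. Extend the update and output maps to all $z\in\mathbb R^{m+1}$ by Tietze's theorem.
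>
> **Result:** continuous $F_c$ and $G_c$, with $n_c=m+1$

**Theorem 4** (Minimal local order)**.** Let $(g^\circ,\omega^\circ,\varphi_0^\circ)$ be an exciting problem with minimizer map $h^\circ$ and curvature bounds $\mu,L$. For small $\eta>0$, consider all problems with these curvature bounds and

$$|\omega-\omega^\circ|\le\eta,\qquad|\varphi_0-\varphi_0^\circ|\le\eta,\qquad\|h-h^\circ\|_{\rm Lip}\le\eta.$$

Algorithm 1 tracks all of them, from every $z_0$ in a common nonempty open set. No algorithm of lower order tracks all of them from a common initial state. □

*Proof.* Let $\eta\le\min\{\eta_0,r_0/2\}$. By invariance of domain, the states with $|\hat\psi_0-\varphi_0^\circ|<r_0/2$ and $0<u_0<1$ form an open subset of $\mathbb R^{m+1}$. From any such state, Lemmas 2 and 3 apply with $k_0=k_1=0$ and give $y_k\to0$. The state remains in the compact image of $\iota_m$. The last claim is Theorem 1 with $g_\omega=g^\circ$. □

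This solves Problem 1, with an answer independent of $n$, $p$, and $L/\mu$. The growth with $m$ is caused by ignorance of $\omega$, as we now show.

**Proposition 5** (Known frequencies)**.** For each $n$ and each $\omega\in\mathbb T^m$, there is an algorithm of order $2$ that tracks every problem $(g,\omega,\varphi_0)$ from one prescribed initial state. □

*Proof.* Map a Cantor set $\Sigma$ continuously onto $\mathbb T^m$, and choose a preimage $\varsigma_k$ of each $k\omega$. Identify $\Sigma^{\mathbb N}$ with a Cantor subset of $\mathbb R$. The first state starts at $(\varsigma_0,\varsigma_1,\dots)$ and evolves by the shift, so $k\omega$ is a continuous function of it.

For $i\ge1$, apply Lemma 3 to $\{b:\|b\|_{\rm Lip}\le i\}$ in the supremum norm, with $C=i$ and $\lambda=1/2$, to obtain $P_i$ and $\rho_i$. Lay their domains along a half-line, separated by unit intervals on which we interpolate linearly. This defines $P(u)$ and $\rho(u,\cdot)$ for $u\ge0$. Use

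$$x_k=P(u_k)(k\omega),\qquad u_{k+1}=u_k+\rho(u_k,|y_k|),\qquad u_0=0,$$

with both maps extended by Tietze's theorem.

Take $P^\star=h(\varphi_0+\cdot)$. By (2), $|y_k|\le Ld_k$. Steps have length at most $1$, so by Lemma 3, $u_k$ cannot cross the $i$-th domain once $i\ge\max\{L,\|h\|_{\rm Lip}\}$. Thus $u_k$ converges, and $y_k\to0$. □

## IV. The global problem

Without a nominal problem, the algorithm must find the phases before it can lock onto them. It must also cope with resonant frequencies and with phases that do not affect the minimizer.

### A. Acquiring the phases

We use three facts from duality [18, Ch. 2]. A closed subgroup of $\mathbb T^m$ is the common kernel of the characters that are trivial on it. These characters form a subgroup of $\mathbb Z^m$, so they have at most $m$ generators. Every character of the subgroup extends to $\mathbb T^m$. In particular, $\mathbb T^m$ has countably many closed subgroups.

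Given a problem, absorb $\varphi_0$ into $g$, so that $\varphi_k=k\omega$. Let $\mathcal K$ be the closure of the multiples of $\omega$, and let $\mathcal P\subseteq\mathcal K$ be the closed group of periods of $h|_{\mathcal K}$. Choose an integer matrix $\Pi:\mathbb T^m\to\mathbb T^m$ with kernel $\mathcal P$, and set

$$\mathcal G=\Pi\mathcal K,\qquad\nu=\Pi\omega,\qquad\psi_k=\Pi\varphi_k.$$

The map $\Pi:\mathcal K\to\mathcal G$ has smooth local sections. Hence $h=\bar h\circ\Pi$ on $\mathcal K$, where $\bar h\in C^1(\mathcal G,\mathbb R^n)$ has no nonzero period. Thus $x_k^\star=\bar h(\psi_k)$, and $(\nu,\bar h)$ is exciting on $\mathcal G$ by Example 1(b).

Choose an integer $L$ for which Assumption 2 holds with $\mu=1/L$, and call $(\mathcal K,\Pi,L)$ the *type* of the problem. There are countably many types. We topologize the problems of one type through $(g,\omega,\bar h)$, using locally uniform convergence for $g$ and $C^1$ convergence for $\bar h$. The resulting space is separable and metrizable.

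The phases will be stored through the continuous injection $E:\mathbb T^m\to\mathbb R^{m+1}$ given by

$$E(\zeta)=\big(E'(\zeta),\sin\zeta_m\big),\qquad E'(\zeta)=\iota_{m-1}(\zeta_1,\dots,\zeta_{m-1},\cos\zeta_m).$$

Each fiber of $E'$ has at most two points. This will let us compute $E$ without an additional register.

**Lemma 6** (Phase acquisition)**.** Fix a problem, a lift of its vector $\nu$ to $\mathbb R^m$, and $\sigma>0$. There are an integer $A\ge2$, continuous maps $\Gamma$ and $\Phi$, and a neighborhood of the problem within its type, with the following property. For each problem in the neighborhood, run

$$q^+=q+1,\qquad x=\Gamma(q),\qquad\xi^+=\Phi(q,\xi,y)\in\mathbb R^{m+1},$$

starting at any time, from any $q\in[0,1)$ and any $\xi$. When $q_k\in[A-1,A)$,

$$|\xi_k-E(\psi_k-q_k\nu)|<\sigma. \tag{10}$$

Here $\psi_k$ is the phase of the actual problem and $\nu$ is the fixed lift. Moreover, the maps are *idle*, meaning $\Gamma=0$ and $\Phi=\xi$, for $q\in[0,1]\cup[A-1,A]$. □

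*Proof.* We first treat the fixed problem, for which $\zeta=\psi_k-q_k\nu\in\mathbb T^m$ is constant along a run.

*Step 1: characters visible in the gradient.* With normalized Haar measures, define

$$\bar g(x,\Pi\varphi)=\int_{\mathcal P}g(x,\varphi+t)\,dt\quad(\varphi\in\mathcal K),\qquad c(x,\ell)=\int_{\mathcal G}\bar g(x,\psi)e^{-\mathrm i\langle\ell,\psi\rangle}d\psi\quad(\ell\in\mathbb Z^m).$$

The map $\bar g(\cdot,\psi)$ is strongly monotone, with unique zero $\bar h(\psi)$. By Weyl's equidistribution theorem on $\mathcal K$,

$$\frac1T\sum_{k=k'}^{k'+T-1}g(x,\varphi_k)e^{-\mathrm i\langle\ell,\psi_k\rangle}\longrightarrow c(x,\ell)\quad\text{as }T\to\infty,\text{ uniformly in }k'. \tag{11}$$

Let $\mathcal L=\{\ell:c(\cdot,\ell)\not\equiv0\}$. We claim that these characters separate the points of $\mathbb T^m$. Suppose they all equal $1$ at $t$. If $\ell$ is trivial on $\mathcal G$, then $c(\cdot,\ell)$ is strongly monotone, so $\ell\in\mathcal L$. Hence $t\in\mathcal G$. For every $x$, the functions $\bar g(x,\cdot+t)$ and $\bar g(x,\cdot)$ then have the same Fourier coefficients. So $t$ is a period of $\bar h$, and $t=0$.

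Let $\mathcal M$ be the real span of $\cos\langle\ell,\cdot\rangle$ and $\sin\langle\ell,\cdot\rangle$ for $\ell\in\mathcal L$. It contains the constants and separates points.

*Step 2: three instructions.* Each instruction occupies its own interval of $q$, is idle near the ends of that interval, and changes one coordinate $\xi^{(i)}$. Each must work for every fractional part of $q$.

Let $\tau(t)=\max\{0,1-|t|\}$, so that $\sum_{j\in\mathbb Z}\tau(t+j)=1$. Below, $\bar q$ locates the instruction, and $\chi$ is any continuous function of the coordinates other than $\xi^{(i)}$.

(a) *Clear $\xi^{(i)}$.* Multiply it by a continuous function of $q$ that vanishes on a closed interval of length $1$.

(b) *Add $\chi(\xi)$.* At each step, add $\tau(q-\bar q)\chi(\xi)$.

(c) *Add $\chi(\xi)M(\zeta)$ approximately, for $M\in\mathcal M$.* By linearity, it suffices to treat $M(\zeta)=\operatorname{Re}(\alpha e^{\mathrm i\langle\ell,\zeta\rangle})$ with $\ell\in\mathcal L$ and $\alpha\in\mathbb C$. Choose $x\in\mathbb R^n$ and $v\in\mathbb C^n$ with $v^{\mathsf T}c(x,\ell)=\alpha$. At each step, add

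$$\chi(\xi)\,\Big(\frac1T\sum_{j=0}^{T-1}\tau(q-\bar q-j)\Big)\operatorname{Re}\big(v^{\mathsf T}y\,e^{-\mathrm iq\langle\ell,\nu\rangle}\big),$$

holding $\Gamma(q)=x$ wherever the weight is nonzero. The weights form a convex combination of two averages over $T$ consecutive times. Also,

$$e^{-\mathrm iq_k\langle\ell,\nu\rangle}=e^{\mathrm i\langle\ell,\zeta\rangle}e^{-\mathrm i\langle\ell,\psi_k\rangle}.$$

By (11), the total added tends to $\chi(\xi)M(\zeta)$ as $T\to\infty$. The convergence is uniform in the starting time, in the fractional part of $q$, and over bounded sets of $\xi$.

*Step 3: the program.* Begin by clearing every coordinate. The span of $\{e^M:M\in\mathcal M\}$ is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, each coordinate of $E'$ is uniformly approximated by a finite sum $\sum_j\alpha_je^{M_j}$.

For each term, clear $\xi^{(m+1)}$, load $M_j(\zeta)$ into it by (c), and add $\alpha_j\exp(\xi^{(m+1)})$ to the target coordinate by (b). This places $E'(\zeta)$ in the first $m$ coordinates to any prescribed accuracy.

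No scratch register is left for the last coordinate. However, since each fiber of $E'$ has at most two points, some $M\in\mathcal M$ agrees with $\sin\zeta_m$ on that fiber. By compactness, it is as close as desired on all sufficiently near fibers. A partition of unity then gives continuous functions $\chi_j$ on $\mathbb R^m$ and $M_j\in\mathcal M$ with

$$\Big|\sin\zeta_m-\sum_j\chi_j(E'(\zeta))M_j(\zeta)\Big|<\sigma/4\quad\text{on }\mathbb T^m.$$

Clear $\xi^{(m+1)}$ and add these terms by (c), evaluating $\chi_j$ at the first $m$ coordinates. Choose the $\chi_j$ first, then the accuracy for $E'$, and finally the averaging lengths. This gives (10) with $\sigma/2$ in place of $\sigma$.

*Step 4: nearby problems.* The run has $A-1$ steps, and its result does not depend on the initial $\xi$. The error in (10) is a continuous function of $(g,\omega)$, the starting phase in $\mathcal K$, and the initial $q\in[0,1]$. For the fixed problem it is at most $\sigma/2$ on a dense subset of $\mathcal K\times[0,1]$, hence on all of it. Compactness yields the required neighborhood. □

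### B. Design of a universal algorithm

**Theorem 7** (Universal algorithm)**.** For all $n,m\ge1$, there is an algorithm with $\mathcal Z=\mathbb R^{m+2}$ that tracks every problem with $m$ frequencies, from every initial state. □

*Proof.* The state is $(q,\xi)\in\mathbb R\times\mathbb R^{m+1}$. The coordinate $q$ moves forward through a sequence of intervals, which we call modules. Within a module it serves first as a program counter and then as the search variable.

*Step 1: one module.* Fix a problem. Apply Lemma 2 to its pair $(\nu,\bar h)$ on $\mathcal G$, with curvature bounds $1/L$ and $L$. Apply Lemma 3 to $\mathcal H_{\eta_0}$, and extend $P$ by constants outside $[0,3]$.

Embedded compact manifolds are neighborhood retracts. So there are a continuous map $R_1$ from a compact neighborhood of $E(\mathbb T^m)$ to $\mathbb T^m$ with $R_1\circ E=\mathrm{id}$, and a retraction $R_2$ of a compact neighborhood of $\mathcal G$ onto $\mathcal G$. Define the phase readout

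$$R(q,\xi)=R_2\big(R_1(\xi)+q\nu\big)$$

on the closed set where it makes sense. For $\psi\in\mathcal G$, we have $R(q,E(\psi-q\nu))=\psi$. If $\xi$ is close to $E(\psi-q\nu)$, then $R(q,\xi)$ is defined and close to $\psi$, uniformly in $q$ and $\psi$.

Take $A,\Gamma,\Phi$ from Lemma 6, with $\sigma$ to be chosen. On $[0,A+7]$, let

$$q^+=q+\max\{\beta(q),\rho(|y|)\}, \tag{12}$$

with $\beta$ given in the table below. Writing $(\hat a,\hat b)=P(q-A-3)$ and $R=R(q,\xi)$, set

$$X=(\bar h+\hat b)(R),\qquad\Xi=E\big(R+\nu+\hat a-\gamma J(R)^{\mathsf T}y-q^+\nu\big).$$

Extend $X$ and $\Xi$ to bounded continuous maps by Tietze's theorem. The module is defined as follows, where an arrow denotes linear interpolation in $q$.

| Range of $q$ | $x$ | $\xi^+$ | $\beta$ |
|---|---|---|---|
| $[0,A]$ | $\Gamma$ | $\Phi$ | $1$ |
| $[A,A+1]$ | $0\to X$ | $\xi$ | $1$ |
| $[A+1,A+2]$ | $X$ | $\xi\to\Xi$ | $1$ |
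| $[A+2,A+3]$ | $X$ | $\Xi$ | $1\to0$ |
| $[A+3,A+6]$ | $X$ | $\Xi$ | $0$ |
| $[A+6,A+7]$ | $X\to0$ | $\Xi\to\xi$ | $0\to1$ |

*Step 2: the module traps nearby problems.* We claim that, for small $\sigma$ and all sufficiently near problems of the same type, a run entering with $q\in[0,1)$ never leaves the module. Below, $o(1)$ denotes a quantity that vanishes as $\sigma\to0$ and the problem approaches the fixed one, uniformly over runs and independently of $A$.

After (10) is reached, $\xi$ is held for two steps. So when $q_k\in[A+1,A+2)$, we have $\xi_k=E(\psi_k-q_k\nu)+o(1)$. At this step $R=\psi_k+o(1)$ and $(\hat a,\hat b)=0$, so $y_k=o(1)$ by (2). Hence $\xi_k$ and $\Xi$ both equal $E(\psi_{k+1}-q_{k+1}\nu)+o(1)$, and so does their convex combination $\xi_{k+1}$.

Put $k_0=k+1$. Choose $\sigma$, and then the neighborhood, so that $R(q_{k_0},\xi_{k_0})$ is within $r_0$ of $\psi_{k_0}$. Shrink the neighborhood further so that the deviation of the actual pair from $(\nu,\bar h)$ lies in $\mathcal H_{\eta_0}$.

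From time $k_0$ on, while $q_k\le A+6$, the readout $\hat\psi_k=R(q_k,\xi_k)$ obeys (7) exactly, so (8) holds. If $q_k$ never reaches $A+3$, the claim holds. Otherwise, at the first time $k_1$ that it does, $u_{k_1}=q_{k_1}-A-3$ lies in $[0,1)$. Lemma 3 then gives $q_k<A+6$ forever.

*Step 3: countably many modules suffice.* The neighborhoods from Step 2 cover the space of problems of each type. That space is separable and metrizable, so it has a countable subcover. Since there are countably many types, a countable list of modules traps every problem.

Lay these modules end to end on $[0,\infty)$, each in its own translated coordinate and each repeated infinitely often. For $q\le0$, set $\beta(q)=\min\{1,|q+1|\}$ and $\rho(v)=\min\{1,v\}$, and use (12) with $x=0$ and $\xi^+=\beta(q)\xi$. At every junction the maps reduce to $q^+=q+1$, $\xi^+=\xi$, and $x=0$. Thus $F_c$ and $G_c$ are continuous.

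*Step 4: convergence.* The sequence $q_k$ is nondecreasing, with increments at most $1$. If it were unbounded, it would visit the first unit interval of every module ahead of it, including one that traps it. Hence it converges to some $q_\infty$.

By (12), $\beta(q_\infty)=0$ and $\rho(|y_k|)\to0$ for the function $\rho$ in use near $q_\infty$. Therefore $y_k\to0$. Finally, either $\xi^+=\Xi$ for all large $k$, with one fixed bounded map $\Xi$, or $q_\infty=-1$ and $|\xi_k|$ is nonincreasing. In both cases the state is bounded. □

By Theorems 1 and 7, the answer to Problem 2 is $m+1$ or $m+2$. We have not determined which.

**Remark 2** (Scope of the constructions)**.** With $y=0$, the algorithm of Theorem 7 has the isolated equilibrium $(-1,0)$, where its output is $0$. It therefore meets the equilibrium condition [1, Eq. (8)] when the minimizer at rest is the origin. We do not claim that this equilibrium is stable. Our maps are only continuous, so there is no conflict with the results for smooth algorithms in [1], [6], [7]. The constructions show that Theorem 1 is sharp and are not intended as numerical methods. □

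## V. Application to a nonlinear exosystem

Frequencies can be unknown even when $f$ and $s$ are known exactly, because they may depend on the initial condition. Let $\theta\in\mathbb C^m\cong\mathbb R^p$ with $p=2m$. Fix distinct $\alpha_j\in(0,\pi)$, and consider

$$s(\theta)^{(j)}=e^{\mathrm i(\alpha_j+|\theta^{(j)}|^2)}\theta^{(j)},\qquad f(x,\theta)=\frac12\Big(x-\sum_{j=1}^m\operatorname{Re}\theta^{(j)}\Big)^2. \tag{13}$$

The map $s$ is smooth and preserves each $|\theta^{(j)}|$, so the origin is Lyapunov stable. Its linearization has distinct eigenvalues and is observable from the gradient. Thus (13) meets the assumptions of [1], and the observer-based design given there has $p$ states.

**Corollary 8** (Order for amplitude-dependent frequencies)**.** For (13), consider the least order of an algorithm that tracks, from a common initial state, for every $\theta_0\in\Theta_\circ$.

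1) If $\Theta_\circ$ is any neighborhood of the origin, including $\mathbb R^p$, this order is $p/2+1$ or $p/2+2$.
2) Let $\theta^\circ$ be sufficiently near the origin, with all complex coordinates nonzero. If $\Theta_\circ$ is a sufficiently small neighborhood of $\theta^\circ$, this order is exactly $p/2+1$. □

*Proof.* Each $\theta_0$ gives a problem with $m$ frequencies, where

$$\omega_j=\alpha_j+|\theta_0^{(j)}|^2,\qquad\varphi_0^{(j)}=\arg\theta_0^{(j)},\qquad g_\omega(x,\varphi)=x-\sum_j\sqrt{\omega_j-\alpha_j}\,\cos\varphi^{(j)}.$$

The problem given by $\theta^\circ$ is exciting, by Example 1(a). Varying the moduli of $\theta_0$ with its arguments fixed moves $\omega$ over an open set. Theorem 1 therefore gives the lower bound $m+1$ on every neighborhood of $\theta^\circ$, and hence on every neighborhood of the origin. The upper bounds follow from Theorems 7 and 4, respectively. □

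For large $p$, about half of the observer's states can thus be removed. The rest are needed by every continuous algorithm with bounded state.

## VI. Conclusions

For smooth strongly convex problems with $m$ unknown frequencies, continuous gradient feedback with bounded state needs exactly $m+1$ states near an exciting problem. One further state removes the need for a nominal problem, an excitation condition, and curvature bounds. The phases account for the growth with $m$, while the frequencies and the whole minimizer map share a single search variable. It remains open whether $m+1$ states suffice globally, and how the order changes when a convergence rate or a tolerance to noise is prescribed.
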